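# Regression of ranked responses when the covariates have infinite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a regression direction can be estimated from ranked responses when the covariates have tail index $\alpha\in(0,2)$. Raw responses give an error of order $n^{-1/\alpha}$. We find the exact minimax rate for ranks. For independent stable covariates it is $n^{-3/(2+2\alpha)}$ when $\alpha>1/2$ and $n^{-2/(1+2\alpha)}$ when $\alpha<1/2$. For elliptical covariates the transition moves to $\alpha=1$, and the rate below it is $n^{-(2+\alpha)/(1+\alpha)^2}$. A logarithmic factor appears at each transition. One estimator attains all these rates without knowing $\alpha$, the type of design or the error law. Least squares on rank scores is inconsistent for every choice of scores. The lower bound uses the fact that the Fisher information matrix of a ranking with log-concave errors is a graph Laplacian.

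## 1 Introduction

Large covariates are valuable in linear regression. When the covariates have tail index $\alpha<2$, a few extreme observations determine the coefficients to within $n^{-1/\alpha}$. Ranking seems to destroy this advantage, since the largest response has rank $n$ however large it is.

Donohue, Gamst, Rissman and Abramson (2016) study regression from ranks and propose least squares on normal scores for Gaussian covariates. They also simulate stable covariates and errors, with $\alpha$ between $0.2$ and $2$, and find that heavy tails damage their estimator. Their experiment suggests a question that, to our knowledge, has not been asked. What is the best accuracy that ranks allow in such designs? In particular, does any of the leverage of the extreme observations survive?

Some of it does. A rank responds to a small change in the coefficients only if another response is nearby. Near a value $y$ there are about $n|y|^{-1-\alpha}$ responses per unit length, so neighbors become scarce at
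$$\tau_n=n^{1/(1+\alpha)}.$$
About $\tau_n$ observations have this size, and each carries information of order $\tau_n^2$. This suggests the rate $\tau_n^{-3/2}$, which is correct when the tails are not too heavy.

For heavier tails, accidental near-ties involving much larger covariates take over. With independent covariates these occur between two huge responses. With elliptical covariates they occur when a huge covariate vector is almost orthogonal to the coefficient vector. Table 1 gives the rates, which we prove in Theorems 3.5 and 3.8. Each is polynomially faster than $n^{-1/2}$ and polynomially slower than $n^{-1/\alpha}$.

| Design | Transition $\alpha_c$ | $\alpha_c<\alpha<2$ | $\alpha=\alpha_c$ | $0<\alpha<\alpha_c$ |
|---|---|---|---|---|
| Product (e.g. independent stable) | $1/2$ | $n^{-3/(2+2\alpha)}$ | $n^{-1}(\log n)^{-1/2}$ | $n^{-2/(1+2\alpha)}$ |
| Radial (e.g. multivariate $t_\alpha$) | $1$ | $n^{-3/(2+2\alpha)}$ | $n^{-3/4}(\log n)^{-1/2}$ | $n^{-(2+\alpha)/(1+\alpha)^2}$ |

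*Table 1: The minimax rate $r_n$ for regression on ranks.*

### 1.1 A balanced pairs estimator

Fix $p\ge2$ and $0<\alpha<2$, and write $\langle u\rangle=1+|u|$. Call a real random variable $V$ *$\alpha$-dominated* if
$$\mathbf P(|V-y|\le1)\le C\langle y\rangle^{-1-\alpha}\quad\text{for all }y.$$
Our assumptions are as follows.

- **(A1)** The $\mathbf x_i\in\mathbb R^p$ are i.i.d. with density $g$. Either $g(\mathbf x)\asymp\prod_j\langle x_j\rangle^{-1-\alpha}$ (a *product design*) or $g(\mathbf x)\asymp\langle\mathbf x\rangle^{-p-\alpha}$ (a *radial design*).
- **(A2)** The errors are i.i.d., independent of the covariates, and of the form $\varepsilon=M+S\xi$ with $M,S,\xi$ independent. The variable $\xi$ has a positive log-concave density $f$ whose score $\psi=-f'/f$ satisfies $\mathbf E\psi(\xi)^4<\infty$. The scale $S>0$ satisfies $\mathbf E(S^{-2}+S^{\alpha-1})<\infty$. Both $M$ and $\varepsilon$ are $\alpha$-dominated.
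- **(A3)** $Y_i=F(\mathbf x_i'\boldsymbol\beta_\theta+\varepsilon_i)$, where $F$ is strictly increasing and $\boldsymbol\beta_\theta=(\theta',1)'$. The parameter $\theta$ lies in a known cube $\Theta=\{\theta\in\mathbb R^{p-1}:|\theta-t^{(0)}|_\infty\le\delta_0\}$ with $\delta_0>0$. In a product design, no point of $\Theta$ has a zero coordinate.
- **(A4)** The data are the pairs $(\mathbf x_i,R_i)$, $i\le n$, where $R_i$ is the rank of $Y_i$.

Setting the last coefficient to one fixes the scale. Assumption (A2) covers Gaussian, logistic, Laplace and extreme value errors, and hence the uncensored Cox model. It also covers stable errors, as explained in Section 4.

The estimator is a bisection driven by comparisons between observations with nearly equal fitted values. Take a trial value $t\in\Theta$, a radius $\delta>0$ and a coordinate $j<p$. For a quadruple $Q=(i_1,i_2,i_3,i_4)$ of distinct indices put
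$$\mathbf d_1=\mathbf x_{i_1}-\mathbf x_{i_2},\qquad \mathbf d_2=\mathbf x_{i_3}-\mathbf x_{i_4},\qquad \mathbf v=\mathbf d_1+\mathbf d_2.$$
Call $Q$ *balanced* if
$$|\mathbf d_l'\boldsymbol\beta_t|\le1\quad\text{and}\quad\delta\sum_{k<p}|d_{lk}|\le4\qquad(l=1,2),\tag{1}$$
$$|\mathbf v'\boldsymbol\beta_t|+\delta\sum_{k<p,\,k\ne j}|v_k|\le\delta v_j/4.\tag{2}$$
Its weight is $\omega_Q=\delta v_j/8\in[0,1]$. Condition (1) makes both comparisons close. Condition (2) makes their fitted differences nearly cancel, which removes the need to know the error law.

Within a batch of observations, repeatedly select the heaviest balanced quadruple disjoint from those already selected, until none remains. Break ties by index. Summing over the selected quadruples, define
$$W(t,\delta,j)=\sum_Q\omega_Q^2,\qquad U(t,\delta,j)=\sum_Q\omega_Q\{\operatorname{sgn}(R_{i_1}-R_{i_2})+\operatorname{sgn}(R_{i_3}-R_{i_4})\}.$$
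Both depend only on the batch, and $W$ depends only on its covariates. With $\delta_k=(3/4)^k\delta_0$ and $\operatorname{sgn}0=0$, proceed as follows.

1. Using the first $\lfloor n/2\rfloor$ observations, let $K$ be the first $k\ge0$ with $W(t^{(0)},\delta_k,1)<1$. It is finite because the weights tend to zero with $\delta$.
2. From the remaining observations take consecutive batches of sizes $m_k=\lfloor n/(4(K-k)^2)\rfloor$, for $0\le k<K$. Their total size is less than $n/2$.
3. At stage $k$, use batch $k$ to add $\tfrac14\delta_k\operatorname{sgn}U(t^{(k)},\delta_k,j)$ to the $j$th coordinate of $t^{(k)}$, for each $j<p$. Project onto $\Theta$ to obtain $t^{(k+1)}$.

The estimate is $\hat\theta_n=t^{(K)}$. Each evaluation of $W$ or $U$ takes $O(n^4\log n)$ operations, and we will see that $K=O_P(\log n)$.

Section 2 reviews earlier work. Section 3 proves the matching bounds, and Section 4 returns to the stable simulation scenarios. The remaining proofs are in the appendix.

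## 2 Background

### 2.1 Rank correlation estimators

Han (1987) estimates the direction by maximizing Kendall's correlation between responses and fitted values. Sherman (1993) proves $\sqrt n$-asymptotic normality under smoothness and moment conditions. Cavanagh and Sherman (1998) do the same for a class that includes the maximizer of Spearman's correlation, which Donohue et al. call Spearmax. These results do not address rates faster than $n^{-1/2}$.

### 2.2 The rank likelihood

Pettitt (1982) bases inference on the likelihood of the ranks. Bickel and Ritov (1997) show, under regularity conditions, that ranks and covariates are locally asymptotically normal at rate $\sqrt n$ and retain all the semiparametric information. Hoff and Basu (2026) extend the efficiency theory to binary outcomes. They also express the information lost by ranking Gaussian responses as a conditional covariance. Their efficiency theorems assume at least two moments of the covariates.

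### 2.3 Regressors with infinite variance

For raw responses, rates of order $n^{-1/\alpha}$ are classical (Davis, Knight and Liu, 1992; Davis and Wu, 1997). In our setting the rate is easy to attain when $F$ is the identity. For small $a>0$, with probability near one each of the $p$ balls with center $an^{1/\alpha}\mathbf e_j$ and radius $an^{1/\alpha}/(2p)$ contains a covariate vector. Fitting one observation from each ball exactly gives error $O_P(n^{-1/\alpha})$.

The closest precedent we know for our mechanism is binary choice with integrated regressors (Park and Phillips, 2000). There the informative observations are large vectors close to a fixed decision boundary. In a ranking the boundaries are the other responses, which are random, unobserved and increasingly sparse in the tails.

### 2.4 Comparisons and Laplacians

Hajek, Oh and Xu (2014) compute the Fisher information of the Plackett–Luce model from its explicit likelihood and obtain a weighted Laplacian. Lemma 3.1 gives this structure for general log-concave errors. Its proof combines the FKG inequality with a conditioning argument familiar from work on negative association (Joag-Dev and Proschan, 1983).

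Our estimator also borrows two established ideas. One is to match observations with nearly equal indices (e.g. Ahn, Ichimura, Powell and Ruud, 2018). The other is to refine an estimate in stages using points near its current boundary (Balcan, Broder and Zhang, 2007).

## 3 The minimax rate

Table 2 collects the notation. Constants $c,C>0$ may depend on $p,\alpha,g,\Theta$ and the error law, but not on $n$ or $\theta$. We always take $n$ sufficiently large. The law of the data is $P_\theta$, and $\mathrm{TV}$ denotes total variation distance.

| Symbol | Definition |
|---|---|
| $\gamma$ | $1+2\alpha$ in a product design, $1+\alpha$ in a radial design |
| $r_n$ | $\tau_n^{-3/2}$ if $\gamma>2$; $\ \tau_n^{-3/2}(\log n)^{-1/2}$ if $\gamma=2$; $\ \tau_n^{-1-1/\gamma}$ if $\gamma<2$ |
| $q_n(y)$ | $\min\{1,n\langle y\rangle^{-1-\alpha}\}$ |
| $\mathcal A_T$ | $\{\mathbf x:T/2<\langle\mathbf x\rangle\le T\}$ |
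| $N(\tau,T)$ | $\tau(\tau/T)^\alpha$ if $T\le\tau$; $\ \tau(\tau/T)^\gamma$ if $T\ge\tau$ |
| $\mathcal T(\tau,\delta)$ | $\{2^{-l}/\delta:l=0,1,\dots\}\cap[\tau,\infty)$, for $\delta\tau\le1$ |
| $\Psi(\tau,\delta)$ | $\sum_{T\in\mathcal T(\tau,\delta)}(\delta T)^2N(\tau,T)$ |

*Table 2: Notation. The definition of $r_n$ agrees with Table 1.*

Roughly, $N(\tau_n,T)$ counts the observations of size $T$ whose responses have a neighbor. The sum $\Psi(\tau_n,\delta)$ is the information they carry about a change of size $\delta$.

### 3.1 The lower bound

The main obstacle is the dependence between the ranks. The first lemma removes it at the cost of a factor two.

Let $Z_i=\mu_i+\sigma_i\xi_i$, where the $\xi_i$ are independent with the density $f$ of (A2), and the $\mu_i$ and $\sigma_i>0$ are constants. Let $\mathbf R$ be the rank vector of $(Z_i)$, and let $J$ be its Fisher information matrix for $(\mu_i)$.

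**Lemma 3.1.** *The rows of $J$ sum to zero, and $J_{ij}\le0$ for $i\ne j$. Consequently, for every $\mathbf h\in\mathbb R^n$,*
$$\mathbf h'J\mathbf h\le2\sum_iJ_{ii}h_i^2.$$

*Proof.* The density $f$ is positive and absolutely continuous, with $f'\in L_1$. Hence each rank probability is positive and continuously differentiable in $(\mu_i)$. The scores are
$$\ell_i=\sigma_i^{-1}\mathbf E[\psi(\xi_i)\mid\mathbf R],$$
and $J_{ij}=\mathbf E\ell_i\ell_j$. A common shift does not change the ranks, so $\sum_i\ell_i=0$. This gives the row sums.

The set of vectors with a given ranking is closed under coordinatewise maximum and minimum. The conditional density $\pi$ of $(Z_i)$ given $\mathbf R$ is a product density restricted to this set. It therefore satisfies $\pi(z\vee z')\pi(z\wedge z')\ge\pi(z)\pi(z')$. Under any such density, two nondecreasing square integrable functions have nonnegative covariance (the FKG inequality; see Karlin and Rinott, 1980).

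Log-concavity makes $\psi$ nondecreasing. For $i\ne j$, independence now gives
$$0=\operatorname{cov}(\psi(\xi_i),\psi(\xi_j))=\mathbf E\operatorname{cov}(\psi(\xi_i),\psi(\xi_j)\mid\mathbf R)+\sigma_i\sigma_jJ_{ij}\ge\sigma_i\sigma_jJ_{ij}.$$
Finally, $\mathbf h'J\mathbf h=\sum_{i<j}|J_{ij}|(h_i-h_j)^2\le2\sum_iJ_{ii}h_i^2$. ∎

The next three lemmas bound the diagonal of $J$, count neighbors and evaluate $\Psi$. They are proved in the appendix.

**Lemma 3.2.** *In the same setting,*
$$J_{ii}\le C\sigma_i^{-2}\min\Big\{1,\sum_{j\ne i}\mathbf Ee^{-c|Z_j-\mu_i|/\sigma_i}\Big\}.$$
*Moreover, if $V$ is $\alpha$-dominated, then for all $\mu\in\mathbb R$ and $\sigma>0$,*
$$\mathbf Ee^{-c|V-\mu|/\sigma}\le C(1+\sigma^{1+\alpha})\langle\mu\rangle^{-1-\alpha}.$$

**Lemma 3.3.** *Let $V$ be $\alpha$-dominated and independent of $\mathbf x$. Then $\mathbf x'\boldsymbol\beta_\theta+V$ is $\alpha$-dominated, uniformly in $\theta\in\Theta$. There is also $c_0>0$ such that, for $T\ge1$ and $|a|\le c_0T$,*
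$$n\,\mathbf E\big[1\{\mathbf x\in\mathcal A_T\}\,q_n(\mathbf x'\boldsymbol\beta_\theta+V+a)\big]\le CN(\tau_n,T).$$

**Lemma 3.4.** *(a) If $\delta\le r_n$, then $\Psi(\tau_n,\delta)\le C\delta/r_n$.*

*(b) If $1\le\tau\le\tau_n$ and $r_n\le\delta\le1/\tau$, then $\Psi(\tau,\delta)\ge c(\tau/\tau_n)^3\delta/r_n$.*

**Theorem 3.5.** *Under (A1)–(A4), for all $\theta,\vartheta\in\Theta$,*
$$\mathrm{TV}(P_\theta,P_\vartheta)\le C\big(|\theta-\vartheta|/r_n\big)^{1/2}.$$
*Hence there is $c>0$ such that every estimator $\tilde\theta_n$, even one that knows $g$ and the error law, satisfies*
$$\sup_{\theta\in\Theta}P_\theta(|\tilde\theta_n-\theta|\ge cr_n)\ge1/4.$$

*Proof.* We may assume that $\delta=|\theta-\vartheta|$ lies in $(0,r_n]$. In this proof $T$ ranges over the numbers $2^l/\delta\ge1$ with $l\in\mathbb Z$. Put
$$h_i=\mathbf x_i'(\boldsymbol\beta_\vartheta-\boldsymbol\beta_\theta)\,1\{\langle\mathbf x_i\rangle\le1/\delta\},\qquad Z_i(\lambda)=\mathbf x_i'\boldsymbol\beta_\theta+\lambda h_i+\varepsilon_i,\quad0\le\lambda\le1.$$
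Note that $|h_i|\le1$. Let $P^*$ be the joint law of the covariates and the ranks of $(Z_i(1))$. We compare $P^*$ with $P_\theta$ and then with $P_\vartheta$.

*Moving the moderate observations.* Condition on all $(\mathbf x_i,M_i,S_i)$. We are then in the setting of Lemma 3.1, with $\mu_i=\mathbf x_i'\boldsymbol\beta_\theta+M_i+\lambda h_i$ and $\sigma_i=S_i$. By Cauchy–Schwarz, the derivative in $\lambda$ of the conditional law of the ranks has $\ell_1$ norm at most $(\mathbf h'J(\lambda)\mathbf h)^{1/2}$. Integrate over $\lambda$, average over the conditioning and apply Lemma 3.1. This gives
$$\mathrm{TV}(P_\theta,P^*)^2\le n\sup_\lambda\mathbf E[h_1^2J_{11}(\lambda)].$$

By Lemma 3.3 and $|h_j|\le1$, each $Z_j(\lambda)$ is $\alpha$-dominated. Lemma 3.2 and the concavity of $\min\{1,\cdot\}$ give
$$\mathbf E[J_{11}(\lambda)\mid\mathbf x_1,M_1,S_1]\le C(S_1^{-2}+S_1^{\alpha-1})\,q_n(\mathbf x_1'\boldsymbol\beta_\theta+M_1).$$
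Here we also used that a unit shift changes $q_n$ by a bounded factor. Integrate out $S_1$ and apply Lemma 3.3 with $V=M_1$ to obtain
$$\mathrm{TV}(P_\theta,P^*)^2\le C\sum_{T\le1/\delta}(\delta T)^2N(\tau_n,T)\le C\Psi(\tau_n,\delta).\tag{3}$$
For the last step, the terms with $T<\tau_n$ sum to at most $C\delta^2\tau_n^3$ because $\alpha<2$. This is the order of the term of $\Psi$ with $T\in[\tau_n,2\tau_n)$.

*Moving the extreme observations.* Let $Z_i^*=\mathbf x_i'\boldsymbol\beta_\vartheta+\varepsilon_i$. Then $|Z_i^*-Z_i(1)|\le\delta|\mathbf x_i|$, and the two agree when $\langle\mathbf x_i\rangle\le1/\delta$.

Suppose that $(Z_i^*)$ and $(Z_i(1))$ order some pair $i,j$ differently, labeled so that $|\mathbf x_j|\le|\mathbf x_i|$. Then $\mathbf x_i\in\mathcal A_T$ for some $T\ge2/\delta$, and $|Z_i^*-Z_j^*|\le2\delta T$. Given $(\mathbf x_i,\varepsilon_i)$, the probability that some $j\ne i$ satisfies the last inequality is at most
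$$C\sum_{a\in\mathbb Z,\ |a|\le2\delta T}q_n(Z_i^*+a).$$
Since $2\delta\le c_0$ for large $n$, Lemma 3.3 applies with $V=\varepsilon_i$. Summing over $i$ and $T$, and using $\gamma>1$, we get
$$\mathrm{TV}(P^*,P_\vartheta)\le C\sum_{T\ge2/\delta}\delta T\,N(\tau_n,T)\le CN(\tau_n,1/\delta)\le C\Psi(\tau_n,\delta).\tag{4}$$

The first claim follows from (3), (4) and Lemma 3.4(a). For the second, take two parameters at distance $2cr_n$, with $c$ so small that their total variation distance is at most $1/2$. The two error probabilities then sum to at least $1/2$. ∎

### 3.2 The upper bound

We need to know that $U$ points in the right direction and that balanced quadruples are plentiful. Both lemmas are proved in the appendix.

**Lemma 3.6.** *Suppose $|\theta-t|_\infty\le\delta$ and $|\theta_j-t_j|\ge\delta/2$. Conditionally on the covariates,*
$$\operatorname{sgn}(\theta_j-t_j)\,\mathbf E_\theta U(t,\delta,j)\ge cW(t,\delta,j),\qquad\operatorname{var}_\theta U(t,\delta,j)\le2W(t,\delta,j).$$

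**Lemma 3.7.** *There is a constant $\tau_*\ge1$ with the following property. For a batch of size $m$, any $t\in\Theta$ and $j<p$, and any $\tau$ with $\tau_*\le\tau\le\min\{(m/2)^{1/(1+\alpha)},1/\delta\}$,*
$$\mathbf E\frac1{1+W(t,\delta,j)}\le\frac C{\Psi(\tau,\delta)}.$$
*Also, for any fixed $t$, $\delta$ and $j$, the left side tends to zero as $m\to\infty$.*

**Theorem 3.8.** *Under (A1)–(A4), the balanced pairs estimator satisfies*
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta}P_\theta(|\hat\theta_n-\theta|>Ar_n)=0.$$

*Proof.* Let $k_n\asymp\log n$ be the largest $k$ with $\delta_k\ge r_n$. The iterate $t^{(k)}$ lies in a finite set that contains $t^{(0)}$ and does not depend on $n$ or $\theta$. Let $b_k(m)$ be the maximum of $\mathbf E(1+W(t,\delta_k,j))^{-1}$ over this set and over $j$, for a batch of size $m$.

Suppose $k\le k_n$, $\delta_k\le1/\tau_*$ and $\sqrt n\le m\le n$. Apply Lemma 3.7 with the largest permitted $\tau$. If $\tau=1/\delta_k$, then $\Psi(\tau,\delta_k)=1/\delta_k$. Otherwise Lemma 3.4(b) applies with $\tau/\tau_n\ge m/(2n)$. In either case
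$$b_k(m)\le C\delta_k+C(n/m)^3(3/4)^{k_n-k}.$$
The series $\sum\delta_k$ converges, and $b_k(m)\to0$ for each fixed $k$. So, uniformly over batch sizes $m_k\in[\sqrt n,n]$, and for each fixed $l\ge1$,
$$\sum_{k\le k_n-l}b_k(m_k)\le o(1)+C\sum_{k\le k_n-l}(n/m_k)^3(3/4)^{k_n-k}.\tag{5}$$

*The number of stages.* Since $1\{W<1\}\le2/(1+W)$, applying (5) with all sizes equal to $\lfloor n/2\rfloor$ gives
$$\mathbf P(K\le k_n-l)\le C(3/4)^l+o(1).\tag{6}$$

For the other tail we use the lower bound. Put $\delta=\delta_{k_n+l}$ and $\theta^\pm=t^{(0)}\pm\delta\mathbf e_1$. If $K>k_n+l$, the first half of the sample has $W=W(t^{(0)},\delta,1)\ge1$. Fix such covariates. By Lemma 3.6, the means of the corresponding $U$ under $\theta^+$ and $\theta^-$ differ by some $\Delta\ge2cW$, and both variances are at most $2W$.

Let $d$ be the total variation distance between the two conditional laws of the ranks. Centering $U$ at the midpoint of its two means and applying Cauchy–Schwarz gives $\Delta^2\le(8W+\Delta^2)d$. Hence $d\ge c$. Averaging over the covariates and applying Theorem 3.5,
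$$\mathbf P(K>k_n+l)\le C\,\mathrm{TV}(P_{\theta^+},P_{\theta^-})\le C(3/4)^{l/2}.\tag{7}$$

*The bisection.* Condition on the first half of the sample, and suppose $|K-k_n|\le l$. Say that stage $k$ fails if $|t^{(k+1)}-\theta|_\infty>\delta_{k+1}$.

Suppose $|t^{(k)}-\theta|_\infty\le\delta_k$. A coordinate with error at most $\delta_k/2$ has error at most $\delta_{k+1}$ after any step. Any other coordinate has error at most $\delta_{k+1}$ after a step of the correct sign. Projection onto $\Theta$ does not increase these errors. Batch $k$ is independent of $t^{(k)}$, so Lemma 3.6 and Chebyshev's inequality show that stage $k$ is the first to fail with probability at most $Cb_k(m_k)$.

For $k<k_n-l$ we have $0<K-k\le2(k_n-k)$, and therefore $m_k\ge n/(32(k_n-k)^2)\ge\sqrt n$. By (5), the probability that one of these stages fails is at most
$$o(1)+C\sum_{i>l}i^6(3/4)^i.\tag{8}$$
If none fails, then $|t^{(k_n-l)}-\theta|_\infty\le\delta_{k_n-l}$. The later steps move each coordinate by at most $\sum_{k\ge k_n-l}\delta_k/4=\delta_{k_n-l}$. Thus
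$$|\hat\theta_n-\theta|_\infty\le2(4/3)^{l+1}r_n.$$
The bounds (6)–(8) are uniform in $\theta$. Let $n\to\infty$ and then $l\to\infty$. ∎

Theorem 3.8 remains true for any error law with a positive density. Lemma 3.6 needs nothing more, and (7) concerns only the covariates, so it may be derived using Gaussian errors.

## 4 Application to the stable simulation scenarios

An $\alpha$-stable density with skewness in $(-1,1)$ is of order $\langle y\rangle^{-1-\alpha}$, and every $\alpha$-stable density is at most of this order (Nolan, 2020). Independent stable covariates with skewness in $(-1,1)$ therefore form a product design.

A stable error with such skewness is the sum of a symmetric stable variable and an independent variable $M$, which is stable or constant. The symmetric part equals $S\xi$ with $\xi$ Gaussian and $S^2$ positive $(\alpha/2)$-stable (Samorodnitsky and Taqqu, 1994). All moments of $S$ of real order below $\alpha$ are finite, so (A2) holds.

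In the skewness scenario of Donohue et al., $\alpha=1$. The optimal rate is then $n^{-3/4}$ for every skewness in $(-1,1)$, whereas raw responses give $n^{-1}$. Their stability scenario crosses the transition at $\alpha=1/2$. At its endpoint $\alpha=0.2$, ranks give $n^{-10/7}$ and raw responses give $n^{-5}$.

Heavy tails thus make estimation from ranks easier in the limit. The following result explains why least squares on normal scores nevertheless performs poorly, and shows that truncating or changing the scores cannot repair it.

**Proposition 4.1.** *Assume (A1)–(A4) and $\theta_1\ne0$. For arbitrary nonrandom scores $a_n(1),\dots,a_n(n)$, let*
$$\tilde{\boldsymbol\beta}_n=\Big(\sum_i\mathbf x_i\mathbf x_i'\Big)^{-1}\sum_i\mathbf x_i\,a_n(R_i).$$
*There is $\eta>0$ such that, with probability bounded away from zero, $\tilde{\boldsymbol\beta}_n$ is not a nonzero multiple of any vector within $\eta$ of $\boldsymbol\beta_\theta$. In particular, its direction is inconsistent.*

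## 5 Discussion

With infinite-variance covariates, ranking the responses costs a power of $n$, yet the remaining rate is faster than $n^{-1/2}$. Above the transition, the information comes from about $\tau_n$ observations at the edge of the region where responses have neighbors. At the transition it is spread evenly over a number of scales of order $\log n$. Below the transition, the rate is set by a bounded number of near-ties involving covariates of size $1/r_n$.

Our results concern rates in fixed dimension. We have not determined optimal constants or limit laws, nor the rates of Spearmax and of the empirical quantile estimator of Donohue et al. The balanced pairs estimator was designed for analysis, and we have not tested it numerically. It would be useful to know whether the maximizer of the rank likelihood attains the same rates.

## 6 Appendix

We repeatedly use one consequence of the definition. If $V$ is $\alpha$-dominated and $I$ is an interval of length at most two, then
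$$\mathbf P(V\in I,\ |V|\ge u)\le C\langle u\rangle^{-1-\alpha}\quad\text{and}\quad\mathbf P(|V|\ge u)\le C\langle u\rangle^{-\alpha}\qquad(u\ge0).\tag{9}$$

### 6.1 Proof of Lemma 3.2

By Jensen's inequality, $\sigma_i^2J_{ii}$ is at most the mean square of $\mathbf E[\psi(\xi_i)\mid\mathbf R,(Z_j)_{j\ne i}]$. Fix $(Z_j)_{j\ne i}$. The points $(Z_j-\mu_i)/\sigma_i$ cut the line into intervals, and $\mathbf R$ reveals exactly which one contains $\xi_i$. The conditional mean square is
$$D=\sum_I\frac{(\mathbf E[\psi(\xi);\xi\in I])^2}{\mathbf P(\xi\in I)}.$$

Let $I_0$ be the interval containing zero, and let $u$ be the distance from zero to the nearest cut point. By Cauchy–Schwarz, the other intervals contribute at most $\mathbf E[\psi^2;\xi\notin I_0]$.

Since $\mathbf E\psi(\xi)=0$, the contribution of $I_0$ is $(\mathbf E[\psi;\xi\notin I_0])^2/\mathbf P(\xi\in I_0)$. If $\mathbf P(|\xi|\ge u)\le1/2$, this is also at most $\mathbf E[\psi^2;\xi\notin I_0]$. In that case
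$$D\le2(\mathbf E\psi^4)^{1/2}\,\mathbf P(|\xi|\ge u)^{1/2}.$$
The same bound holds when $\mathbf P(|\xi|\ge u)>1/2$, because $D\le\mathbf E\psi^2$. Log-concave laws have exponential tails, so
$$D\le Ce^{-cu}\le C\min\Big\{1,\sum_{j\ne i}e^{-c|Z_j-\mu_i|/\sigma_i}\Big\}.$$
Taking expectations proves the first claim.

The second claim is trivial for $|\mu|\le1$. Otherwise, by (9), the event $|V|\ge|\mu|/2$ contributes at most
$$C\langle\mu\rangle^{-1-\alpha}\sum_{k\ge0}e^{-ck/\sigma}\le C(1+\sigma)\langle\mu\rangle^{-1-\alpha}.$$
Its complement contributes at most $e^{-c|\mu|/(2\sigma)}\le C(\sigma/|\mu|)^{1+\alpha}$. ∎

### 6.2 Proof of Lemma 3.3

A sum of two independent $\alpha$-dominated variables is $\alpha$-dominated. Indeed, if the sum is within one of $y$, one summand has modulus at least $(|y|-1)/2$. Condition on the other and use (9).

Write $\boldsymbol\beta=\boldsymbol\beta_\theta$ and
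$$\pi_T(y)=\mathbf P(\mathbf x\in\mathcal A_T,\ |\mathbf x'\boldsymbol\beta+V-y|\le1).$$
We claim that
$$\pi_T(y)\le CT^{-1-\alpha}\quad\text{for all }y,\tag{10}$$
and that in a product design, for a suitable $c_0$,
$$\pi_T(y)\le CT^{-1-2\alpha}\quad\text{for }|y|\le2c_0T.\tag{11}$$
It suffices to consider large $T$.

In a radial design, condition on $V$. The event confines $\mathbf x$ to a set of volume at most $CT^{p-1}$ on which $g\le CT^{-p-\alpha}$. This gives (10).

In a product design we may, at the cost of a constant factor, take the coordinates independent with densities proportional to $\langle\cdot\rangle^{-1-\alpha}$. The $|\beta_j|$ are bounded above and away from zero. So we can choose $c_0$ such that $\mathbf x\in\mathcal A_T$ implies $|\beta_jx_j|\ge4c_0T$ for some $j$.

The variable $V_j=V+\sum_{k\ne j}\beta_kx_k$ is $\alpha$-dominated and independent of $x_j$. Conditioning on it and applying (9) to $\beta_jx_j$ gives (10). If $|y|\le2c_0T$, the event also forces $|V_j|\ge c_0T$, which has probability at most $CT^{-\alpha}$. This gives (11).

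Now $|\mathbf x'\boldsymbol\beta-y|\le1$ implies $\langle\mathbf x\rangle\ge c\langle y\rangle$. Summing (10) with $V=0$ over dyadic $T\ge c\langle y\rangle$ shows that $\mathbf x'\boldsymbol\beta$ is $\alpha$-dominated. Hence so is $\mathbf x'\boldsymbol\beta+V$.

For the second assertion, the bound $n\mathbf P(\mathbf x\in\mathcal A_T)\le CnT^{-\alpha}$ settles the case $T\le\tau_n$. For $T>\tau_n$, the quantity in question is at most
$$Cn\sum_{k\in\mathbb Z}\pi_T(k-a)\,q_n(k).$$
In a radial design, (10) and $\sum_kq_n(k)\le C\tau_n$ bound this by $Cn\tau_nT^{-1-\alpha}$. In a product design, use $q_n(k)\le n\langle k\rangle^{-1-\alpha}$, with (11) for $|k|\le c_0T$ and (10) for the other $k$. This gives $Cn^2T^{-1-2\alpha}$. Both bounds equal $CN(\tau_n,T)$. ∎

### 6.3 Proof of Lemma 3.4

With $L=\lfloor\log_2(1/(\delta\tau))\rfloor$ we have
$$\Psi(\tau,\delta)=\tau(\delta\tau)^\gamma\sum_{l=0}^L2^{(\gamma-2)l}\asymp\begin{cases}\delta^2\tau^3,&\gamma>2,\\ \delta^2\tau^3\log(e/(\delta\tau)),&\gamma=2,\\ \delta^\gamma\tau^{1+\gamma},&\gamma<2.\end{cases}$$
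Put $s=\delta/r_n$ and $\kappa=\tau/\tau_n$. For $\gamma>2$ this is of order $s^2\kappa^3$, and for $1<\gamma<2$ it is of order $s^\gamma\kappa^{1+\gamma}$. Both claims follow in these cases.

For $\gamma=2$ it is of order $s^2\kappa^3B/\log n$, where $B=\log(e/(\delta\tau))\ge1$. Note that $\log(e/(r_n\tau_n))\asymp\log n$. In (a),
$$B\le C\log n+\log(1/s)\le Cs^{-1}\log n.$$
In (b), $sB\ge B+\log s\ge c\log n$. ∎

### 6.4 Proof of Lemma 3.6

The function $\Lambda(u)=\mathbf E\operatorname{sgn}(u+\varepsilon_1-\varepsilon_2)$ is odd. Its derivative is twice the density of $\varepsilon_1-\varepsilon_2$.

The error has a positive density. Replacing this density by its minimum with one in the convolution gives a continuous positive lower bound for $\Lambda'$. Hence $\Lambda'\ge c$ on $[-5,5]$.

For a balanced quadruple, (1) gives $|\mathbf d_l'\boldsymbol\beta_\theta|\le5$, and (2) gives
$$\operatorname{sgn}(\theta_j-t_j)\,\mathbf v'\boldsymbol\beta_\theta\ge\delta v_j/2-\delta v_j/4=2\omega_Q.$$
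The sum of its two signs has mean $\Lambda(\mathbf d_1'\boldsymbol\beta_\theta)-\Lambda(-\mathbf d_2'\boldsymbol\beta_\theta)$, and the two arguments differ by $\mathbf v'\boldsymbol\beta_\theta$. Multiplying by $\omega_Q$ and summing proves the bound on the mean.

The selection depends only on the covariates, and the selected pairs are disjoint. Their signs are therefore conditionally independent, which gives the variance bound. ∎

### 6.5 Proof of Lemma 3.7

*Reduction to a mean.* Let $W^*$ be the maximum of $\sum\omega_Q^2$ over all families of disjoint balanced quadruples. Each quadruple in an optimal family meets a selected quadruple of at least the same weight. Each selected quadruple meets at most four optimal ones. Thus $W\ge W^*/4$.

Let $W^*_{-i}$ be the value after deleting observation $i$. The difference $W^*-W^*_{-i}$ lies in $[0,\omega_Q^2]$ if $i$ belongs to a quadruple $Q$ of a fixed optimal family, and is zero otherwise. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives
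$$\operatorname{var}W^*\le\sum_i\mathbf E(W^*-W^*_{-i})^2\le4\mathbf EW^*.$$
By Chebyshev's inequality, $\mathbf E(1+W)^{-1}\le C/\mathbf EW^*$. The main claim is trivial when $\Psi$ is bounded, so it suffices to prove
$$\mathbf EW^*\ge c\Psi(\tau,\delta)-C.\tag{12}$$

Replace the batch size by a Poisson variable $\nu$ with mean $\tau^{1+\alpha}\le m/2$. Adding an observation increases $W^*$ by an amount in $[0,1]$, and $\mathbf E(\nu-m)_+\le C$. So it is enough to prove (12) for the Poisson process with intensity $\tau^{1+\alpha}g$.

*Constructing pairs.* Put $z=\mathbf x'\boldsymbol\beta_t$, and divide the $z$-axis into unit *cells* with integer endpoints. In certain cells we single out two kinds of points, called *anchors* and *probes*. Each probe has a size $T\in\mathcal T(\tau,\delta)$. The statements below hold once $\tau_*$ is large enough.

- In a product design, for each $T$ use the cells contained in $t_j\cdot[T,2T)$. There are at least $cT$ of them, and different $T$ use different cells. Anchors are the points with $|x_k|\le1$ for all $k\ne p$. Probes of size $T$ are the points with $|x_k|\le1$ for all $k\ne j$, so that $x_j=z/t_j+O(1)$. In these cells, the $z$-values of each kind have intensity of order $(\tau/T)^{1+\alpha}$.
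- In a radial design, use the cells contained in $[\tau,2\tau)$. Anchors are the points with $\sum_{k<p}|x_k|\le\tau/64$. Probes of size $T$ are the points with $x_j\in[T,2T)$ and $\sum_{k<p,\,k\ne j}|x_k|\le T/64$. Their norms are of order $\tau$ and $T$, respectively. Their $z$-values therefore have intensities of order $1$ and $(\tau/T)^{1+\alpha}$.

In both designs anchors and probes are disjoint, and their expected total number in a cell is bounded. Say that a cell *yields a pair* if it contains exactly one anchor and exactly one probe. Let $\mathbf d$ be the probe minus the anchor, and call $\mathbf d'\boldsymbol\beta_t$ the offset. For a pair of size $T$,
$$T/2\le d_j\le3T,\qquad\sum_{k<p,\,k\ne j}|d_k|\le T/32.\tag{13}$$

Let $I\subset[-1/2,1/2]$ be an interval, and let $H(T,I)$ count the pairs of size $T$ with offset in $I$. Distinct cells are independent, so this is a sum of independent indicators. Within a cell, the pairs of $z$-values with difference in $I$ form a set of area at least $|I|/2$. Hence $\mathbf EH(T,I)$ is at least $c|I|T(\tau/T)^{2+2\alpha}$ in a product design, and at least $c|I|\tau(\tau/T)^{1+\alpha}$ in a radial design. In both cases
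$$\mathbf EH(T,I)\ge c_1|I|\,N(\tau,T).\tag{14}$$

*Constructing quadruples.* Put $\rho=\delta T/8\le1/8$, and let $I_a=((a-1)\rho,a\rho]$ for integers $1\le a\le1/(2\rho)$. There are at least $1/(4\rho)$ such intervals.

Join a pair of size $T$ with offset in $I_a$ to one of size $T$ with offset in $-I_a$. By (13), the resulting quadruple satisfies (1) and has $v_j\ge T$. The left side of (2) is at most $\delta T/8+\delta T/16$. So the quadruple is balanced, with weight at least $\rho$.

We can form $\min\{H(T,I_a),H(T,-I_a)\}$ such quadruples, and they are disjoint across all $a$ and $T$. Put $\mu=c_1\rho N(\tau,T)$. If $\mu\ge16$, then (14) and Chebyshev's inequality show that each count is at least $\mu/2$ with probability at least $3/4$. Thus the minimum has mean at least $(\mu/4-4)_+$ for every $\mu$. Summing,
$$\mathbf EW^*\ge\sum_{T\in\mathcal T(\tau,\delta)}\Big(\frac{c_1}{16}\rho^2N(\tau,T)-\rho\Big)\ge c\Psi(\tau,\delta)-1.$$
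This proves (12).

*Fixed $t$, $\delta$ and $j$.* Let $\mathbf d$ have first $p-1$ coordinates $\mathbf e_j/\delta$ and satisfy $\mathbf d'\boldsymbol\beta_t=0$. The choice $\mathbf d_1=\mathbf d_2=\mathbf d$ satisfies (1) and (2) strictly, with weight $1/4$. Since $g$ is positive, four observations are balanced with weight at least $1/8$ with positive probability. The law of large numbers, applied to consecutive quadruples, gives $W^*\to\infty$. ∎

### 6.6 Proof of Proposition 4.1

Put $L=n^{1/\alpha}$, $\boldsymbol\beta=\boldsymbol\beta_\theta$ and $A=6|\boldsymbol\beta|$. For a small $\eta\le1/4$ and $i\ne k$, let $E_{ik}$ be the event
$$|\mathbf x_i-AL\mathbf e_p|\le\eta L,\quad|\mathbf x_k-L\mathbf e_1|\le\eta L,\quad\sum_{l\ne i,k}|\mathbf x_l|^2\le\eta L^2,\quad\max_l|\varepsilon_l|\le L.$$
The four conditions are independent. The first two each have probability at least $c_\eta/n$, and the last has probability at least $c$ by (9).

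For the third, take a small $\eta'>0$. The event that all these $|\mathbf x_l|$ are at most $\eta'L$ has probability bounded away from zero. Given that event, the sum has mean at most $C(\eta')^{2-\alpha}L^2$, so Markov's inequality applies. Altogether $\mathbf P(E_{ik})\ge c_\eta/n^2$.

Take a sample in $E_{ik}$, and replace $\mathbf x_i$ by $\lambda\mathbf x_i$ for $\lambda=1,2,3$, keeping the errors fixed. Observation $i$ has rank $n$ in all three samples, so their rankings agree.

Call a sample *bad* if its estimate is not a nonzero multiple of a vector within $\eta$ of $\boldsymbol\beta$. Suppose none of the three is bad. Write their estimates as $c_\lambda(\boldsymbol\beta+O(\eta))$, and put $c_*=\max_\lambda|c_\lambda|>0$. The normal equations read
$$L^{-2}\big(\mathbf y+\lambda a_n(n)\mathbf x_i\big)=c_\lambda\big(\theta_1\mathbf e_1+\lambda^2A^2\mathbf e_p\big)+O(\eta c_*),$$
where $\mathbf y$ does not depend on $\lambda$ and the implied constants depend only on $\boldsymbol\beta$.

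Subtracting two of these equations gives $|a_n(n)|/L=O(c_*)$. Since $|x_{i1}|\le\eta L$ and $\theta_1\ne0$, their first coordinates then give $c_\lambda=c_1+O(\eta c_*)$. The second difference in $\lambda$ of their last coordinates gives
$$0=A^2(c_1-8c_2+9c_3)+O(\eta c_*)=2A^2c_1+O(\eta c_*).$$
Hence $c_*=O(\eta c_*)$, which is impossible for small $\eta$. So at least one of the three samples is bad.

By (A1), $g(\lambda\mathbf x)\ge cg(\mathbf x)$ for $\lambda=1,2,3$. The bad samples in the union of the three images of $E_{ik}$ therefore have probability at least $c_\eta/n^2$. These unions are disjoint for different $(i,k)$, because $i$ and $k$ index the largest and second largest covariate vectors. Summing over $(i,k)$ completes the proof. ∎
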